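\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\seq}{\subseteq}
\newcommand{\sseq}{\overset{*}{\subseteq}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Hd}{\mathrm{H}}
\newcommand{\Bd}{\mathrm{B}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Fit}{\Phi_{\mathcal{P},\mathbf{D},t}}
\newcommand{\win}{\boxplus_{[\ell,r]}}
\newcommand{\naf}{{\sim}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lfp}{lfp}

\begin{document}

\begin{frontmatter}

\title{A Short Soundness Proof for the Fixed Point Semantics of Stream Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

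\begin{abstract}
Stream logic programs use temporal operators and windows to draw conclusions
from data that varies over time. Anti\'c gave these programs two semantics, one
by minimal models of the FLP reduct and one by least fixed points of a Fitting
operator. His main theorem says that every answer stream of the second kind is
one of the first kind. We give a short, self-contained proof of this theorem.
It consists of one structural induction on rule heads and one application of
the Knaster--Tarski theorem, and it also shows that the least fixed points in
question exist. It needs no van Emden--Kowalski operator, no precision ordering,
no Fitting operator for the reduct, and no iteration. All programs and streams
of the original setting are covered, under the convention, implicit there, that
the truth constant in a rule head derives no atom.
\end{abstract}

\end{frontmatter}

\section{Introduction}

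Many reasoning tasks concern data that keeps arriving, of which only a part
matters at any given moment. The rule language LARS \citep{Beck18} addresses such
tasks by adding temporal modalities and \emph{window operators} to answer set
programming \citep{Gelfond91}. Its semantics follows \citet{Faber11}: a stream is
accepted if it is a minimal model of its \emph{FLP reduct}, the set of rules whose
bodies it satisfies.

Minimality alone does not prevent atoms from justifying one another in a circle.
A common remedy is to require that the candidate be the least fixed point of a
monotone operator in the style of \citet{Fitting02}. One then has to prove
\emph{soundness}, that is, that the surviving candidates are FLP answer sets. Such
results are known for aggregates \citep[Theorem~2]{SonPontelli07} and for HEX
programs \citep{Antic13}; see also \citet{Shen14} for rules built from first-order
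formulas. Stream programs have an additional difficulty in their rule heads. The
atoms demanded by a head such as $\Box a$ depend on the stream, and enlarging a
stream can make a true head false.

\citet{Antic20} defined a Fitting operator for a variant of LARS with dynamic time
intervals, and soundness is the main theorem of that paper
(Theorem~4.7).\footnote{Numbers of statements in \citet{Antic20} refer to the arXiv
version.} His proof, the only one we know of, rests on seven auxiliary statements.
It transfers the Fitting operator from the program to the reduct, turns models of
the reduct into prefixed points of a van Emden--Kowalski operator, and compares the
two operators along a bottom-up iteration by means of the precision ordering.

We prove the theorem from a single lemma. Let $\mb I$ be the candidate and let
$\mb K\seq\mb I$ be a model of its reduct. We evaluate the Fitting operator of the
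given program at the one pair $(\mb K,\mb I)$. A rule that fires there has a body
true in both $\mb I$ and $\mb K$, so its head is true in $\mb K$. The lemma says that
a head true in $\mb K$ demands only atoms of $\mb K$. Hence $\mb K$ is a prefixed
point, and it contains the least fixed point. We use Anti\'c's definitions, with
his treatment of the constant $\top$ made explicit (Remark~\ref{rem:top}).

The theorem is Anti\'c's, and the ingredients of our proof have precedents.
Deriving minimality from least prefixed points is standard in approximation fixed
point theory \citep{Denecker04}, and the same idea underlies the original proof.
Evaluating a body throughout an interval of interpretations is the conditional
satisfaction of \citet{Son07}. \citet[Section~5.2]{Vanbesien22}, who work with
atomic heads, observe that the two endpoints of the interval yield the FLP
condition. \citet[Proposition~3.1]{Pollaci26} relates temporal heads in DatalogMTL
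to the atoms they demand, which in that language do not depend on the
interpretation. Our lemma joins the first assertion of Anti\'c's Proposition~3.4
with a one-step form of the last assertion of his Theorem~3.9, and we prove it in
full. Our contribution is the direct route from this lemma to the theorem.

Section~\ref{sec:programs} fixes the language and its FLP-style semantics.
Section~\ref{sec:operators} recalls the operators and proves the lemma.
Section~\ref{sec:semantics} proves soundness (Theorem~\ref{thm:main}) and compares
the two proofs.

\section{Stream Logic Programs}\label{sec:programs}

The only result we quote is the Knaster--Tarski theorem
\citep[Theorem~1]{Tarski55}: a monotone map $f$ from a complete lattice to itself
has a least fixed point $\lfp f$, and $\lfp f\leq x$ for every \emph{prefixed point}
$x$, that is, for every $x$ with $f(x)\leq x$. The definitions below follow
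\citet{Antic20}.

\subsection{Streams and Windows}

Let $\Sigma$ be a finite set of atoms with $\top\in\Sigma$. A \emph{stream} is a
sequence $\mb I=I_1I_2\ldots$ of subsets of $\Sigma$, indexed by the \emph{time
points} $1,2,\ldots$ Inclusion and union of streams are pointwise. We write
$\emptyset$ for the empty stream and $A_s$ for the stream that has the set $A$ at
time $s$ and is empty elsewhere. For $\mb X\seq\mb I$ we put
$[\mb X,\mb I]=\{\mb Z\mid\mb X\seq\mb Z\seq\mb I\}$, which is a complete lattice.

The \emph{support} $\supp\mb I$ is the set of all $u$ such that $I_v\neq\emptyset$ and
$I_w\neq\emptyset$ for some $v\leq u\leq w$. It may be unbounded. For
$\ell,r\in\mathbb N\cup\{\infty\}$, the \emph{window} $\mb I[\ell,r;s]$ agrees with
$\mb I$ at the time points from $s-\ell$ to $s+r$ and is empty elsewhere. Thus
$\mb X\seq\mb Y$ implies
\begin{equation}\label{eq:window}
\supp\mb X\seq\supp\mb Y
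\qquad\text{and}\qquad
\mb X[\ell,r;s]\seq\mb Y[\ell,r;s]\seq\mb Y.
\end{equation}

\subsection{Syntax}

\emph{Formulas} are built from atoms with $\neg,\land,\lor,\rightarrow$ and the unary
operators $\Diamond$, $\Box$, $@_u$ and $\win$, where $u$ is a time point. A formula is
\emph{normal} if it uses only $\land$, $\Box$, $@_u$ and $\win$. A \emph{program} is a
finite set of \emph{rules}
\[
\rho:\quad\alpha\leftarrow\beta_1,\ldots,\beta_j,\naf\beta_{j+1},\ldots,\naf\beta_k,
\]
where the \emph{head} $\Hd(\rho)=\alpha$ is normal and the $\beta_i$ are arbitrary
formulas. The \emph{body} of $\rho$ is
$\Bd(\rho)=\beta_1\land\dots\land\beta_j\land\neg\beta_{j+1}\land\dots\land\neg\beta_k$.
Anti\'c also asks that heads be satisfiable and that $\ell\leq r$ in windows. We need
neither condition.

\subsection{Semantics}

\begin{quote}
From now on we fix a program $\Prog$, a \emph{data stream} $\mb D$, a set
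$\Gamma\seq\Sigma$ of \emph{background data}, and a time point $t$.
\end{quote}

The relation $\mb I,s\models\alpha$ treats the Boolean connectives classically. Its
other clauses are:
\begin{enumerate}
\item $\mb I,s\models a$ iff $a\in I_s\cup\Gamma\cup\{\top\}$;
\item $\mb I,s\models @_u\alpha$ iff $\mb I,u\models\alpha$;
\item $\mb I,s\models\Box\alpha$ iff $\mb I,u\models\alpha$ for all $u\in\supp\mb I$;
\item $\mb I,s\models\Diamond\alpha$ iff $\mb I,u\models\alpha$ for some $u\in\supp\mb I$;
\item $\mb I,s\models\win\alpha$ iff $\mb I[\ell,r;s],s\models\alpha$.
\end{enumerate}
A stream $\mb I$ is a \emph{$t$-model} of a set of rules if $\mb D\seq\mb I$ and
$\mb I,t\models\Bd(\rho)\rightarrow\Hd(\rho)$ for each rule $\rho$ in the set. The
\emph{reduct} of $\Prog$ is
\[
\Prog^{\mb I,t}=\{\rho\in\Prog\mid\mb I,t\models\Bd(\rho)\}.
\]

\begin{definition}
A stream $\mb I$ is a \emph{$t$-answer stream} of $\Prog$ if it is a $t$-model of
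$\Prog^{\mb I,t}$ and no $\mb K\subsetneq\mb I$ is a $t$-model of $\Prog^{\mb I,t}$.
\end{definition}

\section{Fixed Point Operators}\label{sec:operators}

\subsection{The Model Operator}

The first operator collects the atoms that a head demands in a given stream.

\begin{definition}\label{def:M}
The \emph{partial model operator} is defined on normal formulas by
\begin{align*}
\M_{\mb X,s}(a)&=
 \begin{cases}
 \emptyset&\text{if }a\in\Gamma\cup\{\top\},\\
 \{a\}_s&\text{otherwise},
 \end{cases}\\
\M_{\mb X,s}(\beta\land\gamma)&=\M_{\mb X,s}(\beta)\cup\M_{\mb X,s}(\gamma),\\
\M_{\mb X,s}(@_u\beta)&=\M_{\mb X,u}(\beta),\\
\M_{\mb X,s}(\Box\beta)&=\bigcup_{u\in\supp\mb X}\M_{\mb X,u}(\beta),\\
\M_{\mb X,s}(\win\beta)&=\M_{\mb X[\ell,r;s],s}(\beta).
\end{align*}
A finite set $A$ of normal formulas stands for its conjunction, so that
$\M_{\mb X,s}(A)=\bigcup_{\alpha\in A}\M_{\mb X,s}(\alpha)$. The \emph{model operator} is
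\[
\MM_{\mb X,s}(A)=\M_{\M_{\mb X,s}(A),s}(A).
\]
\end{definition}

\begin{remark}\label{rem:top}
Definition~3.1 of \citet{Antic20} has no separate clause for $\top$, but
Proposition~3.7 of that paper, applied to $\Box a$ and the empty stream, presupposes
the value $\emptyset$. Soundness needs this reading. With the value $\{\top\}_s$ and
$\mb D=\emptyset$, the rule $\top\leftarrow\top$ would derive $\{\top\}_t$, although
$\emptyset$ is a model of it.
\end{remark}

The following lemma is all that we need to know about formulas.

\begin{lemma}\label{lem:M}
For every normal formula $\alpha$, time point $s$, and streams $\mb X\seq\mb Y$,
\[
\M_{\mb X,s}(\alpha)\seq\M_{\mb Y,s}(\alpha)\sseq\mb Y,
\]
where the first inclusion always holds and the starred one holds whenever
$\mb Y,s\models\alpha$.
\end{lemma}

\begin{proof}
We use induction on $\alpha$, for all $s$, $\mb X$ and $\mb Y$ at once. For an atom $a$
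the two values of $\M$ are equal. They are empty if $a\in\Gamma\cup\{\top\}$.
Otherwise they equal $\{a\}_s$, and $\mb Y,s\models a$ means that $\{a\}_s\seq\mb Y$.

For $\alpha=\beta\land\gamma$, $@_u\beta$, $\Box\beta$ and $\win\beta$, respectively, the
claim reads
\[
\begin{array}{ccccc}
\M_{\mb X,s}(\beta)\cup\M_{\mb X,s}(\gamma)&\seq&
\M_{\mb Y,s}(\beta)\cup\M_{\mb Y,s}(\gamma)&\sseq&\mb Y,\\[2pt]
\M_{\mb X,u}(\beta)&\seq&\M_{\mb Y,u}(\beta)&\sseq&\mb Y,\\[2pt]
\bigcup_{u\in\supp\mb X}\M_{\mb X,u}(\beta)&\seq&
\bigcup_{u\in\supp\mb Y}\M_{\mb Y,u}(\beta)&\sseq&\mb Y,\\[2pt]
\M_{\mb X[\ell,r;s],s}(\beta)&\seq&\M_{\mb Y[\ell,r;s],s}(\beta)&\sseq&\mb Y.
\end{array}
\]
The left inclusions follow from the induction hypothesis and \eqref{eq:window}.
Suppose that $\mb Y,s\models\alpha$. By the definition of $\models$, every term
$\M_{\mb Z,v}(\delta)$ in the middle column then satisfies $\mb Z,v\models\delta$. The
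induction hypothesis places this term inside $\mb Z$, which is $\mb Y$ or
$\mb Y[\ell,r;s]\seq\mb Y$.
\end{proof}

\subsection{The Fitting Operator}

Let $\mb X\seq\mb I$. We say that a rule $\rho$ \emph{fires at} $(\mb X,\mb I)$ if
$\mb Z,t\models\Bd(\rho)$ for all $\mb Z\in[\mb X,\mb I]$.

\begin{definition}
The \emph{Fitting operator} is given, for $\mb X\seq\mb I$, by
\[
\Fit(\mb X,\mb I)=\mb D\cup
\MM_{\mb X,t}\bigl(\{\Hd(\rho)\mid\rho\in\Prog\text{ fires at }(\mb X,\mb I)\}\bigr).
\]
\end{definition}

\section{Fixed Point Semantics}\label{sec:semantics}

The next definition is Definition~4.2 of \citet{Antic20}, where the least fixed
point is denoted by $\Fit^\dagger(\mb I)$.

\begin{definition}\label{def:answer}
A $t$-model $\mb I$ of $\Prog$ is a \emph{$\Fit$-answer stream} if it is the least fixed
point of $\Fit(\,\cdot\,,\mb I)$ in $[\emptyset,\mb I]$.
\end{definition}

One argument gives both the existence of this least fixed point and soundness.

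\begin{theorem}\label{thm:main}
Let $\mb I$ be a $t$-model of $\Prog$. Then $\Fit(\,\cdot\,,\mb I)$ has a least fixed
point in $[\emptyset,\mb I]$, and this fixed point is contained in every $t$-model
$\mb K\seq\mb I$ of $\Prog^{\mb I,t}$. In particular, every $\Fit$-answer stream is a
$t$-answer stream of $\Prog$.
\end{theorem}

\begin{proof}
Write $F=\Fit(\,\cdot\,,\mb I)$. For $\mb X\seq\mb I$ and any stream $\mb Z$, let
$m_{\mb X}(\mb Z)$ be the union of the streams $\M_{\mb Z,t}(\Hd(\rho))$ over the rules
$\rho\in\Prog$ that fire at $(\mb X,\mb I)$. By definition,
\[
F(\mb X)=\mb D\cup m_{\mb X}(m_{\mb X}(\mb X)).
\]
As $\mb X$ grows, $[\mb X,\mb I]$ shrinks, so a rule that fires continues to fire.
Thus $m_{\mb X}(\mb Z)$ is monotone in $\mb X$. It is monotone in $\mb Z$ by
Lemma~\ref{lem:M}. Hence $F$ is monotone.

Let $\mb K\seq\mb I$ be a $t$-model of $\Prog^{\mb I,t}$, and let $\rho\in\Prog$ fire at
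$(\mb K,\mb I)$. Its body holds in $\mb I$ at $t$, so $\rho\in\Prog^{\mb I,t}$. Its body
also holds in $\mb K$ at $t$, so $\mb K,t\models\Hd(\rho)$. Lemma~\ref{lem:M} therefore
gives $m_{\mb K}(\mb K)\seq\mb K$. Since $m_{\mb K}$ is monotone and $\mb D\seq\mb K$,
\begin{equation}\label{eq:prefixed}
F(\mb K)=\mb D\cup m_{\mb K}(m_{\mb K}(\mb K))\seq\mb D\cup m_{\mb K}(\mb K)\seq\mb K.
\end{equation}

The stream $\mb I$ is itself a $t$-model of $\Prog^{\mb I,t}\seq\Prog$. So
$F(\mb I)\seq\mb I$, and the monotone map $F$ sends $[\emptyset,\mb I]$ to itself. By
the Knaster--Tarski theorem and \eqref{eq:prefixed}, $\lfp F$ exists and is contained
in every $\mb K$ as above. If $\mb I=\lfp F$, every such $\mb K$ equals $\mb I$, so
$\mb I$ is a $t$-answer stream.
\end{proof}

The proof is complete. The rest of this section relates it to the original.

\begin{remark}
The proof in \citet{Antic20} depends on Propositions~3.4, 3.14 and~4.1, the last
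assertion of Theorem~3.9, one direction of Theorem~3.11, and Lemmas~4.5 and~4.6 of
that paper. Three changes account for the saving.
\begin{enumerate}
\item The original replaces the program by its reduct and moves to the pair
$(\mb K,\mb K)$, where the Fitting operator becomes the van Emden--Kowalski operator.
We stay at $(\mb K,\mb I)$ and keep the program. This removes Theorem~3.11,
Proposition~3.14 and Lemma~4.5. Of Proposition~4.1, only monotonicity in the first
argument remains.
\item Inclusion \eqref{eq:prefixed} concerns the very map whose least fixed point is
taken. The Knaster--Tarski theorem, which the original also needs for existence,
then gives minimality directly. The iteration and the limit step of Lemma~4.6
disappear.
\item Proposition~3.4 and the last assertion of Theorem~3.9 call for two structural
inductions. The second is left to the reader and concerns $\MM$, which does not
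distribute over conjunctions. We run one induction, on $\M$. The second application
of $\M$ then costs one inclusion in \eqref{eq:prefixed}.
\end{enumerate}
\end{remark}

Our proof never asks whether the model operator produces a model. In general it
does not, even for satisfiable heads.

\begin{example}
Let $\Gamma=\emptyset$, $t=1$, and $\mb I=\mb D=\{a\}_1\cup\{a\}_2$ with $a\neq\top$. The
normal formula
\[
\alpha=\Box a\land\boxplus_{[0,0]}\Box\,@_2a
\]
holds in the empty stream at every time point. Under $\M_{\mb I,1}$ its conjuncts have
the values $\mb I$ and $\{a\}_2$, so $\M_{\mb I,1}(\alpha)=\MM_{\mb I,1}(\alpha)=\mb I$. But
$\mb I,1\not\models\alpha$, because the window $\mb I[0,0;1]=\{a\}_1$ has nonempty
support and lacks $a$ at time~2. For $\Prog=\{\alpha\leftarrow\top\}$, the stream $\mb I$
is the only fixed point of $\Fit(\,\cdot\,,\mb I)$, and it is not a $1$-model of $\Prog$.

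Thus Definition~\ref{def:answer} has to require a model. The example also shows that
two claims in \citet{Antic20} fail as stated: that $\MM$ always yields a model (the
first assertion of Theorem~3.9), and that prefixed points of the van Emden--Kowalski
operator $\mb X\mapsto\Fit(\mb X,\mb X)$ are models (one direction of Theorem~3.11).
The original soundness proof does not use these two claims.
\end{example}

\section{Conclusion}

We derived Anti\'c's soundness theorem from two properties of the partial model
operator: it is monotone in the stream, and it never leads out of a stream that
satisfies the head. Both come from the same induction. Rule bodies enter the proof
only through their truth values, and windows in heads only through
\eqref{eq:window}. The argument therefore applies unchanged to arbitrary window
functions in bodies, and to those window functions in heads that are monotone and
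return a substream.

\end{document}
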